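# Tracking a Moving Load with a Monotone Gaussian-Process Capacity: Exact Regret for One Resource, Strictly Less for Several

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elastic stream processing system must keep the unknown capacity of each operator close to a moving target. The *Dragster* scheme of Liu, Xu and Lau models this capacity as a Gaussian process over $d$ resources, with the squared exponential kernel and Gaussian noise of variance $\sigma^2$. It bounds the accumulated tracking error by $O(\sqrt{T(\log T)^{d+2}})$. We study how far this bound can be improved when resources are continuous, the targets stay strictly inside the range of the capacity, and the capacity has positive partial derivatives. For one resource, the optimal expected error under the worst workload is

$$\Big(\sigma\sqrt{3/(4\pi)}+o(1)\Big)\frac{\sqrt T\,\log T}{\sqrt{\log\log T}}.$$

The lower bound holds for a known, increasing workload whose total variation tends to zero. For every fixed $d\ge2$, the optimal error is of strictly smaller order, although it remains $\Omega(\sqrt T\log T/\log\log T)$. Additional resources therefore make tracking asymptotically easier. The gain comes from a polynomial inequality on the level sets of the capacity, which are almost surely not algebraic.

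**CCS CONCEPTS:** Theory of computation → Online learning theory.

**KEYWORDS:** elastic stream processing, target tracking, Gaussian process, regret lower bound, information gain

## 1 INTRODUCTION

An operator in a stream processing application needs just enough capacity for its offered load. Too little capacity leaves tuples unprocessed, and too much wastes resources. The capacity depends on the resource configuration in an unknown way and is measured with noise, while the load keeps changing.

*Dragster* [14] separates this task into two levels. The upper level computes a target capacity for each operator. The lower level uses a modified Gaussian-process UCB rule to find a configuration whose capacity is close to that target. Inequalities (23)–(24) of [14] bound the accumulated distance to the targets by $O(\sqrt{T\beta_T\Gamma_T})$, where $\beta_T=O(\log T)$ is the confidence weight and $\Gamma_T=O((\log T)^{d+1})$ is the maximum information gain. This *tracking regret* is the leading term of both the regret bound and the fit bound in that paper. The bound suggests that every additional resource makes tracking harder.

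In this paper, we show that passing from one resource to several makes it easier. We keep the prior and the noise model of [14] and let configurations range over a cube. Write $\Psi_T=\sqrt T\log T/\sqrt{\log\log T}$ and $c_*=\sigma\sqrt{3/(4\pi)}$.

- If the targets stay a fixed distance inside the range of the capacity, an algorithm that we call *Pacer* has expected tracking regret at most $(c_*+o(1))\Psi_T$ for every fixed $d$ (Theorem 1).
- If the capacity also has positive partial derivatives and $d\ge2$, the same algorithm achieves $o(\Psi_T)$ (Theorem 2).
- Under the same two conditions with $d=1$, every policy suffers $(c_*-o(1))\Psi_T$ on an explicit workload of vanishing total variation (Theorem 3).
- For every fixed $d$, a linear ramp forces $\Omega(\sqrt T\log T/\log\log T)$ (Theorem 4).

Under the first condition, the exponent $(d+2)/2$ of $\log T$ can thus be replaced by $1$, and by nothing smaller. The lower bounds concern the two-sided tracking regret. They do not apply to throughput regret alone, which does not charge for idle capacity.

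Section 2 reviews related work and Section 3 explains the main ideas. Section 4 sets up the model. Section 5 presents *Pacer* and its analysis, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 RELATED WORK

The closest guarantees are those of *Dragster* [14] and of ESCADA [7], which keeps a kernel function near a fixed level under changing contexts. Both have the form $\sqrt{T\beta_T\Gamma_T}$, following the analysis of GP-UCB [17]. Janz, Akhavan and Tsybakov [11] proved that $\Gamma_T=\Theta((\log T)^{d+1}/(\log\log T)^d)$ for our kernel. Bounds of this form therefore deteriorate with $d$ even if $\beta_T$ is removed. Like [11], we bound information gain by polynomial approximation of entire functions.

For *maximizing* a sample of the same process, Scarlett [16] proved an $\Omega(\sqrt T)$ lower bound in one dimension. Iwazaki [10] obtained $O(\sqrt T\log T)$ with high probability, and Zheng [19] obtained $O(\sqrt T\log\log T)$ in expectation. These upper bounds use the concentration of queries near a maximizer, which a moving target prevents. By Theorem 4, following a known ramp is strictly harder than maximizing. The $\widetilde\Omega(\sqrt{T\Gamma_T})$ bound of Ma and Scarlett [15] concerns worst-case maximization and does not cover our problem.

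Several of our tools are classical. Choosing an input whose predicted output equals the target is the certainty-equivalence rule of adaptive control [1]. Lai and Robbins [13] obtained squared cost asymptotic to $\sigma^2\log T$ for a fixed target. Sampling uncertain points near a level comes from level-set estimation [8]. Coman and Poletsky [6] studied polynomial inequalities on a single transcendental curve, whereas our Lemma 3 is uniform over finite families of level sets. Its proof borrows from Bombieri [3] the idea of deducing algebraicity from a limit of normalized zero divisors.

## 3 OVERVIEW OF THE APPROACH

This section gives intuition only. Put $L=\log T$ and $n=L/\log L$.

A segment joining a weak configuration to a strong one meets every target, so it suffices to learn the capacity on that segment. With $T$ samples, the $i$-th Taylor coefficient on the segment contributes about $L(1-i/n)^+$ to the log-determinant that measures information. These contributions total $nL/2$. A warm-up of $\sqrt T$ slots has negligible cost and removes $nL/8$. The remaining $3nL/8$ produces the constant $c_*$. With one resource, a suitably paced ramp forces every policy to pay for all of it.

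With several resources, each target is met by a whole hypersurface of configurations, and exploring this hypersurface is almost free. The hypersurfaces are not algebraic, so a polynomial cannot be very small on many well-spread ones without being small everywhere. This exploration therefore reveals almost all of the information before it is needed.

## 4 TRACKING FRAMEWORK

### 4.1 Modeling an Operator

The operators in [14] are learned separately, so we consider one of them. Its configuration lies in $\mathcal X=[0,\rho]^d$. Its capacity, written $y_i(\cdot)$ in [14], is

$$f\sim GP(\mu_0,k),\qquad k(x,x')=e^{-|x-x'|^2/2},$$

where $\mu_0$ is a known affine function. The length scale is absorbed into $\rho$. The analysis in [14] takes a union bound over finitely many configurations but assumes that each target is attained exactly. We use a continuum so that this assumption can hold.

Fix $a<b$. In slot $t$, a target $y_t\in[a,b]$ is revealed. The policy then deploys $x_t\in\mathcal X$ and observes $f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim N(0,\sigma^2)$ and $\sigma>0$. A *workload* is any rule that computes $y_t$ from past configurations, past observations and independent randomness. The horizon $T$ is known.

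### 4.2 Performance Evaluation

The tracking regret is the sum of missing and idle capacity:

$$\mathrm{Trk}_T=\sum_{t=1}^T|f(x_t)-y_t|.$$

We express conditions on the capacity by an event $E$, determined by $f$, with $\Pr(E)>0$. We evaluate $\mathbb E[\mathrm{Trk}_T\mid E]$. The posterior mean $\mu_t$ and standard deviation $\sigma_t$ always refer to the unconditioned prior.

All limits are taken as $T\to\infty$ with $d,\rho,\sigma,\mu_0,a,b,E$ fixed. The constant $C$ may change between occurrences, and it may depend on $f$ when a sample path is fixed. We write $\|\cdot\|_Z$ for the supremum norm on a set $Z$.

**Table 1: Notation.**

| Symbol | Definition |
|---|---|
| $L,\ n$ | $\log T$ and $L/\log L$, so that $\Psi_T=\sqrt{TnL}$ |
| $N$ | Warm-up length $\lceil\sqrt T\rceil$ |
| $\delta$ | Probing threshold $L^{d+2}/\sqrt T$ |
| $\mathcal H$ | Reproducing kernel Hilbert space of $k$ |

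### 4.3 Properties of the Posterior

The posterior standard deviation has the variational form

$$\sigma_t(x)=\max_{\|g\|_t\le1}g(x),\qquad \|g\|_t^2=\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_{s\le t}g(x_s)^2.\tag{1}$$

Expanding the kernel about any point $x^\circ$ gives

$$g(x)=e^{-|x-x^\circ|^2/2}\sum_\gamma g_\gamma(x-x^\circ)^\gamma\quad\Longrightarrow\quad\|g\|_{\mathcal H}^2=\sum_\gamma\gamma!\,g_\gamma^2.\tag{2}$$

The same expansion shows that $f$ almost surely extends to an entire function on $\mathbb C^d$.

If $\|g\|_{\mathcal H}\le1$, then $g$ is 1-Lipschitz on $\mathbb R^d$ and $|g(z)|\le k(z,\bar z)^{1/2}\le e^{|z|^2}$ on $\mathbb C^d$. Cauchy's estimate at radius $\sqrt j$ bounds the homogeneous part of degree $j$ by $(C/j)^{j/2}$ on $\mathcal X$. Hence the Taylor polynomial $P$ of degree less than $i$ satisfies

$$\|g-P\|_{\mathcal X}\le(C/i)^{i/2}\qquad(i\ge1).\tag{3}$$

By [17], every sequence of configurations satisfies

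$$\sum_{t\le T}\sigma_{t-1}^2(x_t)=O(L^{d+1}).\tag{4}$$

Let $G$ be the event that

$$|f(x)-\mu_t(x)|\le L\sigma_t(x)+1/T\qquad\text{for all }x\in\mathcal X,\ t<T.\tag{5}$$

Then $\Pr(G^c)=O(T^{-2})$ under every policy and workload. Indeed, given the past, $f-\mu_t$ is a centered Gaussian field with covariance dominated by $k$. By Anderson's inequality, its Lipschitz constant exceeds $T$ with probability $O(T^{-3})$. The function $\sigma_t$ is 1-Lipschitz by (1). A union bound over $t$ and a net of mesh $T^{-3}$ now gives (5).

The following standard estimate holds for every realized sequence of configurations.

**Lemma 1.** *Let $S$ be a set of slots after $t_0$. Suppose that for each $i\ge0$ there is a subspace of $\mathbb R^S$ of dimension at most $i$ that approximates every vector $(g(x_t))_{t\in S}$ with $\|g\|_{t_0}\le1$ to within $e_i$ in the maximum norm. Then*

$$\sum_{t\in S}\log\big(1+\sigma_{t-1}^2(x_t)/\sigma^2\big)\le\sum_{i\ge0}\log\big(1+Te_i^2/\sigma^2\big).$$

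*Proof.* Discard the observations after $t_0$ that lie outside $S$. This can only increase the variances. By the chain rule for determinants, the left side then becomes $\log\det(I+\sigma^{-2}AA^*)$, where $A:(\mathcal H,\|\cdot\|_{t_0})\to\mathbb R^S$ is the evaluation map. The $(i+1)$-th singular value of $A$ is at most $\sqrt T e_i$. □

## 5 ALGORITHM DESIGN AND ANALYSIS

### 5.1 Algorithm Design

**Algorithm 1: Pacer**

1. **Warm-up.** For $t\le N$, deploy a maximizer of $\sigma_{t-1}$.
2. Let $J$ be the segment joining a minimizer and a maximizer of $\mu_N$.
3. For each $t>N$, form the plausible set
$$D_t=\{x\in\mathcal X:\ |\mu_{t-1}(x)-y_t|\le L\sigma_{t-1}(x)+1/T\}.$$
   - **Probing slot.** If some $x\in D_t$ has $\sigma_{t-1}(x)>\delta$, deploy such a point.
   - **Tracking slot.** Otherwise, deploy a minimizer of $|\mu_{t-1}(x)-y_t|$ over $J$.

Ties are broken by fixed measurable rules.

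**Remark 1.** *The warm-up points are an initial part of one deterministic sequence. Since the variances decrease, (4) gives*

$$\|\sigma_N\|_{\mathcal X}^2\le\frac1N\sum_{t\le N}\sigma_{t-1}^2(x_t)\le T^{-1/2+o(1)}.\tag{6}$$

*The infinite warm-up sequence therefore determines $f$. By martingale convergence, $\mu_N\to f$ in $C^1(\mathcal X)$ almost surely. There are also events $E_N$, determined by the first $N$ warm-up observations, with $\Pr(E\triangle E_N)\to0$.*

### 5.2 Performance Analysis

We use the following conditions.

**Assumption 1.** *(Two-sided Slater condition) There is $\varepsilon>0$ such that, on $E$, $\min_{\mathcal X}f\le a-\varepsilon$ and $\max_{\mathcal X}f\ge b+\varepsilon$.*

**Assumption 2.** *(Monotone capacity) On $E$, every partial derivative $\partial_if$ is positive throughout $\mathcal X$.*

Assumption 1 adds to the Slater condition of [14] that some configuration falls short of every target. Assumption 2 says that more resources give more capacity. The two hold together with positive probability, because the prior has full support in $C^1(\mathcal X)$. *Pacer* needs to know neither $E$ nor $\varepsilon$.

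**Theorem 1.** *Under Assumption 1, for every fixed $d\ge1$, Pacer satisfies, uniformly over workloads,*

$$\mathbb E[\mathrm{Trk}_T\mid E]\le\Big(\sigma\sqrt{3/(4\pi)}+o(1)\Big)\Psi_T.$$

*Proof.* First, we isolate the cost of the tracking slots, whose set we denote by $\mathcal T$. Since $\|f\|_{\mathcal X}$ has a finite second moment, the warm-up costs $O(\sqrt T)$ in expectation and the event $G^c$ contributes $O(1)$. On $G$, a probing slot costs at most

$$2L\sigma_{t-1}(x_t)+2/T\le 2L\sigma_{t-1}^2(x_t)/\delta+2/T.$$

By (4), these costs sum to $O(\sqrt T)$.

For large $T$, (5) and (6) give $\|f-\mu_t\|_{\mathcal X}\le\varepsilon/3$ on $G$ for all $N\le t<T$. On $E\cap G$, the function $\mu_t$ is therefore at most $a$ at one end of $J$ and at least $b$ at the other. So $\mu_{t-1}(x_t)=y_t$ in every tracking slot.

Put $Z_t=(f(x_t)-\mu_{t-1}(x_t))/\sigma_{t-1}(x_t)$. This variable is standard normal given the history up to the choice of $x_t$. We have shown that

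$$\mathbb E[\mathrm{Trk}_T1_E]\le O(\sqrt T)+\mathbb E[X1_{E\cap G}],\qquad X=\sum_{t\in\mathcal T}\sigma_{t-1}(x_t)|Z_t|.\tag{7}$$

Let $W=\sum_{t\in\mathcal T}\sigma_{t-1}^2(x_t)$. By the Cauchy–Schwarz inequality, every event $F$ satisfies

$$\mathbb E[X1_F]\le\sqrt{T\,\mathbb E[W1_F]}.\tag{8}$$

Secondly, we bound $W$. Polynomials of degree less than $i$ restrict to a space of dimension at most $i$ on $J$. By (1) and (3), Lemma 1 applies with $t_0=N$, $e_0=\|\sigma_N\|_{\mathcal X}$ and

$$e_i=\min\{\|\sigma_N\|_{\mathcal X},\,(C/i)^{i/2}\}.$$

The terms with $i\ge3n$ sum to $o(1)$, because $(C/3n)^{3n}=T^{-3+o(1)}$. Uniformly for $i<3n$, we have $i\log(i/C)=iL/n+o(L)$. Together with (6), this gives

$$\log(1+Te_i^2/\sigma^2)\le L\min\{1/2,(1-i/n)^+\}+o(L).$$

Now $\int_0^1\min\{1/2,1-u\}\,du=3/8$, and all variances after the warm-up are $o(1)$. Hence, on every outcome,

$$W\le(3/8+o(1))\,\sigma^2nL.\tag{9}$$

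Finally, we condition on $E$. The event $E_N$ is known when the warm-up ends, so

$$\mathbb E[X1_{E_N}]=\sqrt{2/\pi}\;\mathbb E\Big[1_{E_N}\sum_{t\in\mathcal T}\sigma_{t-1}(x_t)\Big]\le\sqrt{2/\pi}\;\mathbb E\big[1_{E_N}\sqrt{TW}\big].$$

By (8) and (9), $\mathbb E[X1_{E\setminus E_N}]=o(\Psi_T)$. Substituting (9) and dividing (7) by $\Pr(E)$ proves the theorem. □

### 5.3 The Gain from Several Resources

**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $d\ge2$, Pacer satisfies $\mathbb E[\mathrm{Trk}_T\mid E]=o(\Psi_T)$, uniformly over workloads.*

The proof needs two lemmas on level sets. The first is the step that fails for $d=1$.

**Lemma 2.** *Let $d\ge2$. Almost surely, for every $y\in\mathbb R$, no nonzero polynomial vanishes on a nonempty relatively open subset of $\{x\in\mathbb R^d:f(x)=y,\ \partial_df(x)\ne0\}$.*

*Proof.* Such a subset contains a graph $x_d=h(x')$ over an open subset of $\mathbb R^{d-1}$. Suppose that a nonzero polynomial vanishes on this graph, and choose a real one, $Q$, of least degree. It must depend on $x_d$. By minimality, $\partial_dQ$ is nonzero on the graph over some open set. Let $j$ be the dimension of the space of polynomials of degree at most $\deg Q$. Choose distinct rational points $x'_1,\dots,x'_{j+2}$ in that open set.

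There are countably many choices of the degree and the points, so fix one. The tuples $(Q,y,h_1,\dots,h_{j+2})$ with

$$Q(x_i',h_i)=0,\qquad\partial_dQ(x_i',h_i)\ne0\qquad\text{for all }i$$

form a manifold of dimension $j+1$. On this manifold, $(f(x_i',h_i)-y)_i$ is a smooth Gaussian field with nondegenerate values in $\mathbb R^{j+2}$. Bulinskaya's lemma [2, Prop. 6.11] states that a $C^1$ field with locally bounded one-point densities almost surely misses zero when it takes values in a space of larger dimension than its domain. Our supposition would give a zero. □

Fix an entire sample path $f\in E$ with the property in Lemma 2. By Assumption 2, the map $x\mapsto(x_1-x_d,\dots,x_{d-1}-x_d,f(x))$ is injective and nonsingular along the main diagonal of $\mathcal X$. It therefore has a bounded holomorphic inverse

$$\Phi:B\times U\to\mathbb C^d,\qquad f(\Phi(\xi,w))=w.$$

Here $B\subset\mathbb C^{d-1}$ is a ball about $0$ and $U\subset\mathbb C$ is a convex neighborhood of $[a,b]$. By Assumption 1, we may choose them so that $\Phi$ maps real points into $\mathcal X$.

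We will divide holomorphic functions $F(\xi,w)$ on such products by monic polynomials $q(w)$ whose roots lie in a fixed compact subset of $U$:

$$F=qH+R,\qquad \deg_wR<\deg q,\qquad H(\xi,w)=\frac1{2\pi i}\oint\frac{F(\xi,\omega)\,d\omega}{q(\omega)(\omega-w)}.\tag{10}$$

On each compact set, $|H|$ and $|R|$ are at most $C^{1+\deg q}$ times the maximum of $|F|$ on a larger compact set.

**Lemma 3.** *Fix $f$ as above and $\eta\in(0,1)$. For an integer $m$, put $K=\lceil\eta m\rceil$. For a nonempty finite set $A\subset[a,b]$, let $\tau(A)$ be the minimum of $\|q\|_A$ over monic polynomials $q$ of degree $K$ with all roots in $[a,b]$. There is $C=C(f,\eta)$ such that, for all large $m$, all such $A$ and all polynomials $P$ of degree at most $m$,*

$$\tau(A)\,\|P\|_{\mathcal X}\le C^m\,\|P\|_{\mathcal X\cap f^{-1}(A)}.$$

*Proof.* Call a sequence indexed by $m$ *moderate* if it is bounded by $e^{O(m)}$ on each compact set. Call it *negligible* if it is $O(e^{-Mm})$ on each compact set for every $M$. Write $\mathrm{vol}$ for $(2d-2)$-dimensional volume and $B_r$ for the ball of radius $r$ about $0$ in $\mathbb C^d$. We use five classical facts [5, 9, 12, 18].

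- **(F1)** If $\deg P\le m$, then $|P(z)|\le(C(1+|z|))^m\|P\|_{\mathcal X}$ on $\mathbb C^d$ (Bernstein–Walsh).
- **(F2)** A moderate sequence of holomorphic functions on a domain is negligible if it is negligible on a nonempty open subset of $\mathbb R^d$ or $\mathbb C^d$ inside the domain (two-constants theorem).
- **(F3)** A sequence of plurisubharmonic functions on a domain, locally uniformly bounded above, either tends to $-\infty$ locally uniformly or has a subsequence with a plurisubharmonic $L^1_{\rm loc}$ limit. A plurisubharmonic $u\le\log(1+|z|)+O(1)$ on $\mathbb C^d$ has $\Delta u(B_r)=O(r^{2d-2})$.
- **(F4)** For holomorphic $F\not\equiv0$, the measure $\Delta\log|F|$ is $2\pi$ times the volume measure on the zero set of $F$, counted with multiplicity (Poincaré–Lelong).
- **(F5)** For a closed analytic hypersurface $\Sigma\subset\mathbb C^d$, the ratio $r^{2-2d}\mathrm{vol}(\Sigma\cap B_r)$ is nondecreasing. If it is bounded, then $\Sigma$ is algebraic (Stoll).

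Suppose that the lemma fails. Along a sequence $m\to\infty$, there are then $P_m$ and $A_m$ such that $\|P_m\|_{\mathcal X}=1$, $\tau(A_m)>0$, and

$$\|P_m\|_{\mathcal X\cap f^{-1}(A_m)}/\tau(A_m)\quad\text{is negligible.}\tag{11}$$

First, we show that $P_m$ is nearly divisible by a polynomial in $f$. Since $\tau(A_m)>0$, we have $|A_m|>K$. Choose $w_1,\dots,w_K\in A_m$ to maximize $\prod_{i<l}|w_i-w_l|$, and put $q_m(w)=\prod_i(w-w_i)$. By maximality,

$$|q_m'(w_i)|=\max_{y\in A_m}\prod_{l\ne i}|y-w_l|\ge\frac{\tau(A_m)}{b-a}.$$

The remainder of $P_m\circ\Phi$ on division by $q_m$ is the Lagrange interpolant

$$\sum_{i=1}^K\frac{P_m(\Phi(\xi,w_i))}{q_m'(w_i)}\prod_{l\ne i}(w-w_l).$$

It is negligible at real points by (11), and moderate on $B\times U$ by (F1) and (10). By (F2), it is negligible on $B\times U$.

Secondly, we continue this divisibility along the complex level sets. For an interval $I$, let $q_{m,I}(w)=\prod_{w_i\in I}(w-w_i)$. Consider a point $z\in\mathbb C^d$ with $f(z)\in[a,b]$ and $df(z)\neq0$. Call it *divisible* if there are an open interval $I\ni f(z)$ and a neighborhood of $z$, both independent of $m$, on which

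$$P_m=q_{m,I}(f)\,H_m+R_m\tag{12}$$

with $H_m,R_m$ holomorphic and $R_m$ negligible. Shrinking $I$ preserves (12).

For $y\in[a,b]$, let $\Sigma_y$ be the connected component of $\{f=y,\ df\ne0\}$ that contains $\Phi(0,y)$. Its divisible points form a relatively open set, which is nonempty by the first step.

To see that this set is relatively closed, let $z\in\Sigma_y$ be a limit of divisible points of $\Sigma_y$. Take holomorphic coordinates $(\xi,w)\in B'\times U'$ near $z$, where $w=f$, $B'$ is a ball and $U'$ is a disc about $y$. Then (12) holds on a smaller product $B''\times U''$ with $U''$ a disc about $y$, and we may assume $\bar I\subset U''$. Divide $P_m$ by $q_{m,I}$ on $B'\times U'$. The remainder is moderate. On $B''\times U''$ it equals the remainder of $R_m$, so it is negligible there by (10). By (F2), it is negligible throughout, and $z$ is divisible. Thus every point of $\Sigma_y$ is divisible.

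Thirdly, we pass to the limit. By (F1), (F3) and $\|P_m\|_{\mathcal X}=1$, along a subsequence

$$m^{-1}\log|P_m|\to u\le\log(1+|z|)+O(1)$$

in $L^1_{\rm loc}$ and almost everywhere. We may also assume that the counting measures of $\{w_1,\dots,w_K\}$, divided by $m$, converge weakly to a measure $\nu$ on $[a,b]$ of mass $\eta$.

Around a divisible point, take a ball on which (12) holds, $df\ne0$, and all real values of $f$ lie in $I$. Since $R_m$ is negligible and $u$ is finite almost everywhere, $m^{-1}\log|P_m-R_m|\to u$ almost everywhere on the ball. By (F3), the convergence also holds in $L^1_{\rm loc}$. On this ball, $P_m-R_m$ vanishes on every set $\{f=w_i\}$. Moreover, the volume measure on $\{f=y\}$ depends weakly continuously on $y$ there. Hence (F4) gives

$$\Delta u\ \ge\ 2\pi\int\mathrm{vol}|_{\{f=y\}}\,d\nu(y).\tag{13}$$

This inequality between measures is local. It therefore holds on the union of these balls, which contains every $\Sigma_y$.

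Finally, (13), (F3) and Fatou's lemma yield some $y\in[a,b]$ with

$$\liminf_{r\to\infty}r^{2-2d}\,\mathrm{vol}(\Sigma_y\cap B_r)<\infty.$$

The closure of $\Sigma_y$ is an irreducible component of $\{f=y\}$. It differs from $\Sigma_y$ by a proper analytic subset, which has zero volume. By (F5), this component is algebraic. It contains the real level set near $\Phi(0,y)$, which contradicts Lemma 2. □

*Proof of Theorem 2.* Choose any workload for each $T$, and use the same $f$ and noise sequence for all $T$. By (7)–(9) and dominated convergence, it suffices to show that $1_GW/(nL)\to0$ almost surely on $E$. Fix $f$ as above, and consider large $T$ for which $G$ holds.

First, we record what is known in a tracking slot $s$. By Remark 1, all partial derivatives of $\mu_N$ are eventually positive, so $J$ is the main diagonal. The set $D_s$ contains $x_s$, and by (5) it contains the whole level set of $y_s$. Since no probe was made, $\sigma_{s-1}\le\delta$ on $D_s$. In particular, $|f(x_s)-y_s|\le L\delta+1/T$. As $f$ has a positive derivative along $J$, we obtain

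$$\sigma_{s-1}\le\delta\ \text{ on }\mathcal X\cap f^{-1}(y_s),\qquad|x_s-\Phi(0,y_s)|\le T^{-1/2+o(1)}.\tag{14}$$

Secondly, we split the tracking slots into epochs. Fix an integer $r\ge1$ and $\eta\in(0,1)$, and use Lemma 3 with $m=\lceil3n\rceil$. Note that $C^m=T^{o(1)}$. For $t\in\mathcal T$, put

$$\tau_t=\tau(\{y_s:s\in\mathcal T,\ s\le t\}).$$

This sequence is nondecreasing. Let $\theta_\ell=T^{-2^{-\ell}}$, so that $\theta_\ell^2=\theta_{\ell-1}$. Epoch $0$ consists of the slots with $\tau_t\le\theta_0$. For $1\le\ell\le r$, epoch $\ell$ consists of those with $\theta_{\ell-1}<\tau_t\le\theta_\ell$. The last epoch consists of those with $\tau_t>\theta_r$.

We apply Lemma 1 to each nonempty epoch, taking $t_0=t-1$ where $t$ is its first slot. As in Theorem 1, the terms with $i\ge m$ sum to $o(1)$. Let $\|g\|_{t-1}\le1$. By (3), some polynomial $P$ of degree less than $m$ satisfies $\|g-P\|_{\mathcal X}\le1/T$. By (1) and (14), $|P|\le2\delta$ on the level sets of all tracking targets up to slot $t$. Lemma 3 gives

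$$\tau_t\,\|P\|_{\mathcal X}\le T^{-1/2+o(1)}.\tag{15}$$

In the last epoch we can therefore take $e_i=T^{-1/2+2^{-r}+o(1)}$ for all $i<m$. The bound of Lemma 1 is then at most $(2^{1-r}+o(1))mL$.

Thirdly, consider an epoch $\ell\le r$. Let $q$ attain the value of $\tau$ at its final slot. Then $q$ does not depend on $g$, and $|q(y_s)|\le\theta_\ell$ throughout the epoch. Divide $P(\Phi(0,w))$ by $q^2$, and let $R$ be the remainder. By (F1) and (10), every slot $s$ of the epoch satisfies

$$|P(\Phi(0,y_s))-R(y_s)|\le C^m\theta_\ell^2\,\|P\|_{\mathcal X}\le T^{-1/2+o(1)}.$$

For $\ell\ge1$, the last step uses (15) and $\theta_\ell^2<\tau_t$. For $\ell=0$, it uses $\|P\|_{\mathcal X}\le2$.

Since $g$ is 1-Lipschitz, (14) now gives $|g(x_s)-R(y_s)|\le T^{-1/2+o(1)}$. The polynomial $R$ has degree less than $2K$. We may thus take $e_i=1$ for $i<2K$ and $e_i=T^{-1/2+o(1)}$ for $2K\le i<m$. The bound of Lemma 1 is at most $(2\eta+o(1))mL$.

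Finally, adding the epochs gives

$$\limsup_{T\to\infty}\frac{1_GW}{nL}\le3\sigma^2\big(2\eta(r+1)+2^{1-r}\big).$$

Let $\eta\to0$ and then $r\to\infty$. □

## 6 LOWER BOUNDS UNDER CHANGING WORKLOADS

### 6.1 Setup

The workloads in this section are deterministic. The policy may know both the workload and $E$ in advance. We also give it the $N$ warm-up observations for free before slot 1, which can only help. These observations are included in $\sigma_t$ and $\|\cdot\|_t$.

Put $\zeta=e^{-\sqrt L}$. This is $T^{-o(1)}$, but it is eventually smaller than every fixed power of $1/L$. Call slot $t$ *regular* if $|f(x_t)-y_t|\le\zeta$. Call all other observations, including the free ones, *stray*. If $\mathrm{Trk}_T\le\sqrt TL^2$, there are at most $T^{1/2+o(1)}$ stray observations.

**Lemma 4.** *Let $v=v_T\le L/\sqrt T$ be deterministic and positive. Suppose that for almost every $f\in E$ and all $T\ge T_0(f)$, every sequence of configurations with $\mathrm{Trk}_T\le\sqrt TL^2$ has $\sigma_{t-1}(x_t)\ge v$ in each regular slot. Then, uniformly over policies,*

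$$\mathbb E[\mathrm{Trk}_T\mid E]\ge\big(\sqrt{2/\pi}-o(1)\big)Tv.$$

*Proof.* We may assume $\mathbb E[\mathrm{Trk}_T\mid E]\le\sqrt TL$. Let $E'\subset E$ be the event that $\sigma_{t-1}(x_t)\ge v$ in all regular slots. By the hypothesis and Markov's inequality, $\Pr(E\setminus E')\to0$.

Fix $M>0$. Define $V_t=\min\{M,|f(x_t)-y_t|/\sigma_{t-1}(x_t)\}$ if $\sigma_{t-1}(x_t)\ge v$, and $V_t=M$ otherwise. Once $\zeta\ge Mv$, we have $|f(x_t)-y_t|\ge vV_t$ in every slot on $E'$.

For a standard normal $Z$ and any constant $c$, the variable $|Z+c|$ stochastically dominates $|Z|$. Given the history up to the choice of $x_t$, the mean of $V_t$ is therefore at least $\mathbb E\min\{M,|Z|\}$. With $E_N$ from Remark 1,

$$\mathbb E[\mathrm{Trk}_T1_E]\ge Tv\Big(\Pr(E_N)\,\mathbb E\min\{M,|Z|\}-M\Pr(E_N\setminus E')\Big).$$

Divide by $Tv\Pr(E)$, let $T\to\infty$, and then let $M\to\infty$. □

We verify the hypothesis of Lemma 4 by inserting test functions into (1). Since (1) is deterministic, these functions may depend on $f$ and on the configurations.

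We use the following consequences of the Chebyshev and Markov inequalities [4]. Suppose that a polynomial has degree at most $j$ and is bounded by $1$ on $[0,1]$. Then its coefficients have absolute sum at most $C^j$, and its derivative is $O(j^2)$ on $[-j^{-2},1+j^{-2}]$.

### 6.2 One Resource

**Theorem 3.** *Let $d=1$, and let Assumptions 1 and 2 hold. There are deterministic increasing workloads, one for each $T$, with $y_T-y_1\to0$, on which every policy satisfies*

$$\mathbb E[\mathrm{Trk}_T\mid E]\ge\Big(\sigma\sqrt{3/(4\pi)}-o(1)\Big)\Psi_T.$$

*Proof.* First, we construct the workload. Define the decreasing function

$$\kappa(\alpha)=\min\Big\{\frac1{1+2\alpha},\frac1{4\alpha}\Big\}.$$

Its two branches meet at $\alpha=1/2$, and $\int_0^\infty\kappa^2=1/4+1/8=3/8$.

Fix $\eta\in(0,1/2)$ and put $I_\eta=\int_\eta^{1/\eta}\kappa^2$. Define $\alpha_t\in[\eta,1/\eta]$ and $y_t$ by

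$$\int_{\alpha_t}^{1/\eta}\kappa^2=\frac tT\,I_\eta,\qquad y_t=a+L^{-\alpha_t}.\tag{16}$$

These targets increase, lie in $[a,b]$ for large $T$, and have total variation at most $L^{-\eta}$.

Fix $f\in E$. Let $x^\circ=f^{-1}(a)$ and $u_t=f^{-1}(y_t)-x^\circ=\Theta(L^{-\alpha_t})$. Consider a sequence of configurations with $\mathrm{Trk}_T\le\sqrt TL^2$, and a regular slot $t$. All estimates below are uniform in the sequence and in $t$.

For $s<t$, (16) and the monotonicity of $\kappa$ give $\alpha_s-\alpha_{s+1}\ge I_\eta/(T\kappa(\alpha_t)^2)$. The derivative of $\log(f^{-1}(y)-x^\circ)$ with respect to $\log(y-a)$ tends to $1$ as $y\downarrow a$. Hence

$$\log u_{s+1}-\log u_s\ge h\quad(s<t),\qquad h=(1-o(1))\frac{I_\eta\log L}{T\kappa(\alpha_t)^2}.\tag{17}$$

Secondly, we choose the test function. Put $j=\lfloor(1-\eta)\kappa(\alpha_t)n\rfloor$, and let $\mathsf P_j$ be the Legendre polynomial of degree $j$. Set

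$$p(u)=\frac{2u\,\mathsf P_j'(2u-1)}{j(j+1)},\qquad g(x)=e^{-(x-x^\circ)^2/2}\,p\Big(\frac{x-x^\circ}{u_t}\Big).$$

On $[-1,1]$, we have $|\mathsf P_j'|\le\mathsf P_j'(1)=j(j+1)/2$. The function $(\mathsf P_j')^2$ is even and has integral $j(j+1)$ over this interval. It follows that

$$p(1)=1,\qquad\|p\|_{[0,1]}\le1,\qquad\int_0^1p(u)^2\,\frac{du}u=\frac1{j(j+1)}.\tag{18}$$

Thirdly, we show that the prior and the stray observations contribute little to $\|g\|_{t-1}^2$. By (2), $j!\le L^j$ and $\kappa(\alpha)\le1/(1+2\alpha)$,

$$\|g\|_{\mathcal H}^2\le C^jj!\,u_t^{-2j}\le C^jL^{(1+2\alpha_t)j}\le T^{1-\eta+o(1)}.$$

Since $\kappa(\alpha)\le1/(4\alpha)$, we also have

$$\|g\|_{\mathcal X}^2\le C^jL^{2\alpha_tj}\le T^{(1-\eta)/2+o(1)}.$$

The stray observations therefore contribute at most $T^{1-\eta/2+o(1)}$.

Finally, we treat the regular slots $s\le t$. Since $\min_{\mathcal X}f'>0$, they satisfy $x_s=x^\circ+u_s+O(\zeta)$. The derivative bound for $p$ gives

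$$p\big((x_s-x^\circ)/u_t\big)=p(u_s/u_t)+O(L^{-3}).$$

In particular, $g(x_t)=1-o(1)$.

Let $F(w)=p(e^w)^2$ for $w\le0$, and put $w_s=\log(u_s/u_t)$. By (17), the intervals $[w_s,w_s+h]$ with $s<t$ lie in $(-\infty,0]$ and have disjoint interiors. Each value $F(w_s)$ is at most the average of $F$ on its interval plus the variation of $F$ there. The total variation of $F$ is at most $2j$, because $p^2$ has at most $2j$ monotone pieces. By (18),

$$\sum_{s<t}p(u_s/u_t)^2\le\frac1{hj^2}+2j,\qquad hj^2=(1+o(1))(1-\eta)^2I_\eta\,\frac{nL}T.$$

All other contributions to $\|g\|_{t-1}^2$ are $o(T/(nL))$. Thus (1) gives

$$\sigma_{t-1}^2(x_t)\ge\frac{g(x_t)^2}{\|g\|_{t-1}^2}\ge(1-o(1))\,\sigma^2(1-\eta)^2I_\eta\,\frac{nL}T.$$

Lemma 4 applies with $v=(1-2\eta)\sigma\sqrt{I_\eta nL/T}$ and yields

$$\mathbb E[\mathrm{Trk}_T\mid E]\ge\Big((1-2\eta)\,\sigma\sqrt{2I_\eta/\pi}-o(1)\Big)\Psi_T.$$

Let $\eta=\eta_T$ tend to zero slowly enough that this bound persists and $L^{-\eta_T}\to0$. Since $I_\eta\to3/8$, the theorem follows. □

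### 6.3 Any Number of Resources

**Theorem 4.** *For every fixed $d\ge1$ and every event $E$ as in Section 4.2, there is $c>0$ such that, for all large $T$, every policy on the workload $y_t=a+(b-a)t/T$ satisfies*

$$\mathbb E[\mathrm{Trk}_T\mid E]\ge c\,\frac{\sqrt T\log T}{\log\log T}.$$

*Proof.* Choose $\Lambda$ so that the event $E_\Lambda\subset E$ on which $|\nabla f|\le\Lambda$ and $\|\nabla^2f\|\le\Lambda$ throughout $\mathcal X$ has probability at least $\Pr(E)/2$. It suffices to prove the bound for $E_\Lambda$.

Fix $f\in E_\Lambda$, a sequence of configurations with $\mathrm{Trk}_T\le\sqrt TL^2$, and a regular slot $t$. Define

$$q(x)=C_0^{-1}\big(\Lambda|x-x_t|^2-\nabla f(x_t)\cdot(x-x_t)\big),$$

where $C_0=C_0(\Lambda,\rho,d)$ makes $|q|\le1$ on $\mathcal X$. By Taylor's theorem, $C_0q(x)\ge f(x_t)-f(x)$. Every regular slot $s<t$ therefore satisfies

$$C_0\,q(x_s)\ge(b-a)(t-s)/T-2\zeta.\tag{19}$$

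Let $j=\lfloor n/4\rfloor$. Let $p$ be the Fejér polynomial of degree $j-1$, defined by

$$p(\sin^2\theta)=\frac{\sin^2(j\theta)}{j^2\sin^2\theta}.$$

Then $p(0)=1$, and $0\le p(u)\le\min\{1,1/(j^2u)\}$ on $(0,1]$. Take $g(x)=e^{-|x-x_t|^2/2}p(q(x))$, so that $g(x_t)=1$.

As a polynomial in $x-x_t$, the function $p\circ q$ has degree at most $2j$ and absolute coefficient sum at most $C^j$. By (2), $\|g\|_{\mathcal H}^2\le C^j(2j)!\le T^{1/2+o(1)}$. Also $\|g\|_{\mathcal X}\le C^j=T^{o(1)}$, so the stray observations contribute at most $T^{1/2+o(1)}$ to $\|g\|_{t-1}^2$.

For regular $s<t$, (19) and $\zeta=o(j^{-2})$ give

$$|g(x_s)|\le C\min\Big\{1,\frac T{j^2(t-s)}\Big\}.$$

The squares of these values sum to $O(T/j^2)$. By (1), $\sigma_{t-1}(x_t)\ge c'n/\sqrt T$, with $c'>0$ independent of $f\in E_\Lambda$. Lemma 4 completes the proof. □

## 7 CONCLUSION

We studied the capacity-tracking problem at the lower level of *Dragster*, with continuous resources and the squared exponential prior. Under a two-sided Slater condition, its optimal regret is $\sqrt T(\log T)^{1-o(1)}$ in every fixed dimension. For a monotone capacity and one resource, the optimum is asymptotic to $\sigma\sqrt{3/(4\pi)}\,\Psi_T$. In that case the factor $\beta_T$ in the bound of [14] can be removed, while $\Gamma_T$ cannot. For a monotone capacity and several resources, the optimum is of strictly smaller order.

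The exact order for $d\ge2$ remains open. Our bounds place it between $\Omega(\Psi_T/\sqrt{\log\log T})$ and $o(\Psi_T)$, and the compactness argument in Lemma 3 gives no rate. All results are asymptotic, and we make no claim about the size of the gain at practical horizons.
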